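\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Contextual MDPs without a Model:\\ Optimal Regret from Value Realizability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that contextual MDPs can be learned with no model of their dynamics. Assume only that the optimal action-value function belongs to a finite class $\Q$. We give a deterministic algorithm whose regret is at most $12H\sqrt{|S||A|T\log(|\Q|/\delta)}$ with probability $1-\delta$, for $T$ episodes of length $H$ with states $S$ and actions $A$. The contexts may be adversarial, and the dynamics and rewards may depend on them arbitrarily. No reachability, Bellman completeness or Bellman rank condition is needed. We prove a lower bound that matches up to an absolute constant, even for i.i.d.\ contexts and a learner that is given $|\Q|$ complete models. In contrast, realizability of only the optimal policy, or only the optimal state values, does not suffice. Like EXP4, our algorithm keeps a weight for each member of the class. For stochastic contexts that can be sampled, we also give a polynomial-time algorithm that uses an offline optimization oracle and has regret $\widetilde O(T^{3/4})$.
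\end{abstract}

\section{Introduction}

In many sequential decision problems, each episode comes with side information that determines how the environment behaves. A contextual Markov decision process (CMDP) models this by assigning an MDP to every \emph{context} \citep{hallak}. The MDPs share a small state space. The context space is huge, and a context may never appear twice. In a recommendation system, for example, the context describes a user and the state describes the progress of a session.

When the horizon is one, this is the contextual bandit problem, and a single assumption makes it learnable: the learner has a class that contains the mean reward function \citep{agarwal12}. For longer horizons the corresponding assumption is a class that contains the optimal action-value function $Q^\star$. The theory of CMDPs with general function approximation asks for much more. \citet{lm23} and the works that improve their bound all assume a class that contains the \emph{context-dependent dynamics}. The learner must be able to predict how each user responds to each action, including responses that have no bearing on the best decision.

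There is good reason to suspect that some such assumption is needed. A CMDP is an MDP on a huge set of context-state pairs, and in large MDPs realizability of $Q^\star$ does not rule out exponential sample complexity \citep{kal16,weisz}. We show that for CMDPs it does, and that a model of the dynamics gives no improvement in worst-case regret.

\medskip\noindent\textbf{Our contributions.}
(1) Assuming only $Q^\star\in\Q$, we obtain regret $O(H\sqrt{|S||A|T\log(|\Q|/\delta)})$ against adversarial contexts. To our knowledge, no bound polynomial in $H$, $|S|$, $|A|$ and $\log|\Q|$ and sublinear in $T$ was known under this assumption, even for i.i.d.\ contexts.
(2) We prove a matching lower bound, with no logarithmic gap, under mild conditions on the parameters. We also show that neither the optimal policy nor the optimal state values can replace $Q^\star$.
(3) For stochastic contexts with sampling access, we obtain $\widetilde O(T^{3/4})$ regret in polynomial time, accessing $\Q$ through an offline optimization oracle.
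(4) We extend the first result to misspecified and infinite classes. For a $d$-dimensional linear $Q^\star$ the regret is $\widetilde O(H\sqrt{d|S||A|T})$.

The first result is statistical: its algorithm enumerates $\Q$. We do not obtain $\sqrt T$ regret and oracle efficiency together.

\subsection{Related Work}

\noindent\textbf{Contextual MDPs.}
Given a reward class $\mathcal F$ and a dynamics class $\mathcal P$, \citet{lm23} obtain $\sqrt T$ regret with offline oracles under a minimum reachability assumption. They ask for the correct dependence on $|S|$, $H$ and the reachability parameter. \citet{levy24} replace reachability by bounded eluder dimension, and \citet{qian} remove both. The best offline-oracle bound we know of is $\widetilde O(H^4\sqrt{|S||A|T\log(|\mathcal F||\mathcal P|)})$ \citep{levy26}. Adversarial contexts are treated with online model estimation by \citet{foster21} and \citet{levy23}. Planning in each model turns $\mathcal F$ and $\mathcal P$ into a realizable class $\Q$ of size at most $|\mathcal F||\mathcal P|$, so our assumption is implied by theirs. The converse fails, since $Q^\star$ imposes only one linear equation on each transition distribution.

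\medskip\noindent\textbf{Value-based reinforcement learning.}
Realizability suffices under low Bellman rank \citep{jiang17}, but the Bellman rank of a CMDP can equal the number of contexts.\footnote{Take $H=2$, zero rewards and uniform contexts, and let the first action select one of two states. Let $f_i$ select and overvalue the second state in context $i$ only. The matrix of average Bellman errors at the second step is a nonzero multiple of the identity.} A stochastic CMDP does have small coverability. The published model-free guarantees under coverability, however, also use Bellman completeness \citep{xie23}, a class of density ratios \citep{amortila}, or resets \citep{mhammedi}. \citet{az22} allow adversarial contexts and assume completeness. \citet{bvft} learn from batch data with realizability alone, but need one distribution that dominates all transitions up to a small factor. This fails here because the context persists through the episode.

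\medskip\noindent\textbf{Techniques.}
We follow the outline of EXP4 \citep{auer}, with the update rule of Prod \citep{prod} and a variance bonus as in \citet{beygelzimer}. Our scores have the form of doubly robust estimates \citep{kallus}, and the analysis smooths importance weights as in \citet{neu}. Optimizing the decision and the estimator jointly is the idea of exploration by optimization \citep{ls20}; see \citet{liu25} for a related treatment of aggregated models. Policy-value pairs appear as hypotheses in \citet{jiang17}, and \citet{oesterheld} study one-step decisions with hypotheses that pay for unfulfilled promises. Our new ingredient is a backward induction that chooses the estimator's weights so that they work for all dynamics at once.

\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} defines the setting. Section~\ref{sec:main} gives the main result and Section~\ref{sec:oracle} the oracle-based algorithm. Lower bounds are in Section~\ref{sec:lb}, misspecification in Section~\ref{sec:ext}, and a discussion in Section~\ref{sec:disc}. The appendices contain the remaining proofs.

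\section{Preliminaries and Notations}\label{sec:prelim}

\noindent\textbf{Markov decision process.}
The finite state space $S$ is partitioned into known layers $S_0,\dots,S_H$, with $S_0=\{s_0\}$ and $S_H=\{s_H\}$. Thus $|S|$ counts the states of all layers. Playing $a\in A$ in $s\in S_h$ produces a reward in $[0,1]$ with mean $r(s,a)$ and a state $s'\sim P(\cdot|s,a)$ in $S_{h+1}$. An unlayered MDP is put in this form by appending the step number to the state. Let $X=(S\setminus S_H)\times A$. For $x\in X$ and $\varphi:S\to\R$, write $P\varphi(x)=\sum_{s'}P(s'|x)\varphi(s')$.

\medskip\noindent\textbf{Contextual MDP.}
Each context $c\in\C$ determines an MDP $\M(c)$ on $S$ and $A$, with dynamics $P^c$ and mean rewards $r^c$. The map $\M$ is unknown and unrestricted. We write $V^\pi_c$ for the value function of a policy $\pi$ in $\M(c)$, and $V^\star_c$, $Q^\star_c$ for the optimal values.

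\medskip\noindent\textbf{Interaction protocol and learning goal.}
In episode $t=1,\dots,T$, an adversary who knows the history reveals a context $c_t$. The learner selects a policy $\pi_t$ and observes one trajectory $(s_0,a_0,r_0,\dots,s_H)$ of $\pi_t$ in $\M(c_t)$. It aims to minimize
\[
\Reg_T=\sum_{t=1}^T\Big(V^\star_{c_t}(s_0)-V^{\pi_t}_{c_t}(s_0)\Big).
\]

\noindent\textbf{Value function approximation.}
The learner is given a finite class $\Q$ of functions $f:\C\times X\to\R$. By clipping, we may take $f(c,s,a)\in[0,H-h]$ for $s\in S_h$.

\begin{assumption}[value realizability]\label{ass}
Some $f_\star\in\Q$ satisfies $f_\star(c,s,a)=Q^\star_c(s,a)$ for all $c,s,a$.
\end{assumption}

Our main algorithm needs even less, and we describe it in the following terms.

\begin{definition}[sound expert]
An expert $f$ supplies, for each context $c$, a deterministic policy $\pi_f(c;\cdot)$ and promised values $V_f(c;s)\in[0,H-h]$ for $s\in S_h$. It is \emph{sound} if, for all $c$ and all $s\ne s_H$,
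\[
V_f(c;s)\le r^c(s,a)+\sum_{s'}P^c(s'|s,a)V_f(c;s')\qquad\text{for } a=\pi_f(c;s).
\]
\end{definition}

Each $f\in\Q$ defines an expert, with $\pi_f$ greedy, $V_f(c;s)=\max_af(c,s,a)$ and $V_f(c;s_H)=0$. By the Bellman equations $f_\star$ is sound, and it promises $V^\star_c$. When the context is fixed we omit it, and we write $v_f=V_f/H\in[0,1]$.

\section{Arbitrary Context-Dependent Dynamics}\label{sec:main}

Fix a set $\Ex$ of $N$ experts and a learning rate $\eta\in(0,1/4]$.

\medskip\noindent\textbf{Algorithm outline.}
The learner keeps a distribution $\nu$ over $\Ex$. When it plays $a$ in $s$, it assigns a \emph{stake} $w_f\ge0$ to each expert that recommends $a$. On a transition to $s'$, such an expert has in effect promised the normalized reward $v_f(s)-v_f(s')$. It is charged $w_f$ times the shortfall, or credited $w_f$ times the excess.

The permitted stakes, together with an upper bound $b$ on them, form the polytope
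\[
\W(s,a)=\Big\{(w,b):\ 0\le w_f\le b\le\tfrac1{16\eta}\ \ \forall f,\quad \sum_f\nu_fw_f\le1,\quad w_f=0\text{ if }\pi_f(s)\ne a\Big\}.
\]
The learner chooses actions and stakes to maximize what it is promised under the worst transitions, less a fee for large stakes. It sets $U(s_H)=0$ and, for $h=H-1,\dots,0$ and $s\in S_h$, computes
\begin{equation}\label{eq:U}
\begin{aligned}
U(s,a)&=\max_{(w,b)\in\W(s,a)}\ \min_{s'\in S_{h+1}}\Big\{\sum_f\nu_fw_f\big(v_f(s)-v_f(s')\big)-18\eta b+U(s')\Big\},\\
U(s)&=\min\big\{1,\ \max_aU(s,a)\big\}.
\end{aligned}
\end{equation}
Each $U(s,a)$ is the value of a linear program with $N+2$ variables and $O(N+|S|)$ constraints.

The learner plays greedily with respect to $U$. Along the observed trajectory, let $(w_h,b_h)$ be the maximizer computed in~\eqref{eq:U} for $(s_h,a_h)$. Let $\tau$ be the first $h\le H$ with $16\eta\sum_{j<h}b_j\ge1$, and let $\tau=H$ if there is none. Only the stakes before step $\tau$ are settled. The \emph{score} of expert $f$ is
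\begin{equation}\label{eq:G}
G_f=v_f(s_0)-\frac1H\sum_{h<H}r_h+\sum_{h<\tau}\Big[w_{h,f}\Big(\frac{r_h}{H}+v_f(s_{h+1})-v_f(s_h)\Big)+2\eta w_{h,f}^2\Big].
\end{equation}
Since each $b_h\le1/(16\eta)$, the definition of $\tau$ gives
\begin{equation}\label{eq:budget}
\eta\sum_{h<\tau}w_{h,f}\le\eta\sum_{h<\tau}b_h\le\frac18 .
\end{equation}
Hence $\eta G_f\ge-3/8$, and the weights in Algorithm~\ref{alg:main} stay positive.

\begin{algorithm}[h]
\caption{Regret Minimization under Value Realizability (RM-VR)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{inputs:} experts $\Ex$ and learning rate $\eta$. Set $W_1(f)=1$ for all $f\in\Ex$.
\FOR{episode $t=1,\dots,T$}
\STATE observe $c_t$, obtain $\pi_f(c_t;\cdot)$ and $V_f(c_t;\cdot)$ for all $f$, and set $\nu_f\propto W_t(f)$
\STATE compute $U$ and the maximizing stakes by~\eqref{eq:U}
\STATE play $\pi_t(s)\in\arg\max_aU(s,a)$ and observe the trajectory
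\STATE compute the scores by~\eqref{eq:G} and set $W_{t+1}(f)=W_t(f)(1+\eta G_f)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Analysis outline.}
There are four steps, proved in Appendix~\ref{app:main}. The first three concern one episode, with an arbitrary context and an arbitrary $\nu$.

\medskip\noindent\textbf{Step 1:} the plan secures almost all of the average promise.

\begin{lemma}[value of the plan]\label{lem:plan}
$U(s_0)\ge\sum_f\nu_fv_f(s_0)-34\eta|X|$.
\end{lemma}

\noindent\textbf{Step 2:} the average score is therefore small, whatever the environment does.

\begin{lemma}[average score]\label{lem:avg}
For every sequence of states and rewards in the episode, $\sum_f\nu_fG_f\le34\eta|X|$.
\end{lemma}

\noindent\textbf{Step 3:} a sound expert gains weight whenever the learner falls behind its promise.

\begin{lemma}[score of a sound expert]\label{lem:sound}
Let $f$ be sound, and let $y_t=\big(V_f(c_t;s_0)-V^{\pi_t}_{c_t}(s_0)\big)/H$. Conditionally on $c_t$ and the earlier episodes,
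\[
\E\big[(1+\eta G_f)^{-1}\big]\le\exp(-\eta y_t+6\eta^2).
\]
\end{lemma}

\noindent\textbf{Step 4:} the weight of one expert cannot exceed the total weight. This yields our main theorem.

\begin{theorem}[regret bound]\label{thm:main}
Let $T\ge1$, $\delta\in(0,1)$ and $\eta=\min\big\{\frac14,\frac16\sqrt{\log(N/\delta)/(|S||A|T)}\big\}$. For each sound $f\in\Ex$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{t=1}^T\Big(V_f(c_t;s_0)-V^{\pi_t}_{c_t}(s_0)\Big)\le12H\sqrt{|S||A|T\log(N/\delta)} .
\]
The expectation of the left side obeys the same bound. In particular, under Assumption~\ref{ass}, both with probability at least $1-\delta$ and in expectation,
\[
\Reg_T(\text{RM-VR})\le12H\sqrt{|S||A|T\log(|\Q|/\delta)} .
\]
\end{theorem}

\subsection{Main Technical Challenges and Our Technique}

The learner cannot estimate squared Bellman errors, because it never sees two transitions from the same context, state and action. It can estimate weighted averages of Bellman errors. The informative weights for expert $f$ are the ratios between the occupancy measures of $\pi_f$ and of the learner's policy. These depend on the dynamics of the current context, for which we have no estimate. Two observations remove the need for one.

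First, a sound expert has a nonnegative expected temporal difference at every state-action pair it recommends. It is therefore safe under \emph{any} nonnegative weights. The only job of the weights is to keep the $\nu$-average of the scores small.

Second, choosing actions and weights against the worst transitions is a turn-based game on $S$. The opponent has an optimal strategy that is Markov, and such a strategy is a transition kernel $\widehat P$. To bound the value of the game it suffices to play well against $\widehat P$, and against $\widehat P$ the occupancy ratios are known. The kernel $\widehat P$ occurs only in the proof and need not resemble $P^c$.

Stopping the stakes at $\tau$ serves a separate purpose. One could enforce~\eqref{eq:budget} by dividing the maximal stake by $H$, but the same analysis would then lose a factor $\sqrt H$. Instead, the fees collected before $\tau$ pay for the rest of the episode.

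\section{Stochastic Contexts and an Offline Oracle}\label{sec:oracle}

In this section Assumption~\ref{ass} holds and the contexts are i.i.d.\ from $\D$. As in \citet{bistro}, whose random playout method we adapt, the learner can draw additional contexts from $\D$. We take the rewards to be in $\{0,1\}$. The learner can ensure this by randomized rounding, which changes no value function.

For $x=(s,a)$ with $s\in S_h$, an \emph{outcome} is a pair $o=(r,s')\in\{0,1\}\times S_{h+1}$. Define
\[
u_f(x,o)=\big(r+V_f(c;s')-f(c,s,a)\big)/H .
\]
Let $\psi_f(c)\in[-1,1]^D$ list $v_f(s_0)$ and all the products $u_f(x,o)u_f(x,o')$, so that $D\le4|S|^3|A|$. Given pairs $(c_i,z_i)\in\C\times\R^D$, the \emph{offline oracle} returns a maximizer of $\sum_i\langle z_i,\psi_f(c_i)\rangle$ over $f\in\Q$. This is empirical risk minimization for a loss that is quadratic in the temporal differences. It is a stronger oracle than least squares regression.

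\medskip\noindent\textbf{Algorithm outline.}
We use a variant of~\eqref{eq:U} whose scores are affine in $\psi_f(c)$. Given $\nu$ and $\gamma>0$, set $U(s_H)=0$, $U(s)=\max_aU(s,a)$, and
\begin{equation}\label{eq:U2}
U(x)=\min_{p}\Big\{\E_{(r,s')\sim p}\Big[\frac rH+U(s')\Big]+\gamma\sum_f\nu_f\big(\E_{o\sim p}\,u_f(x,o)\big)^2\Big\},
\end{equation}
where $p$ ranges over distributions on outcomes. This is a convex quadratic program. Let $p_x$ be a minimizer, and let $e_f(x)=\E_{o\sim p_x}u_f(x,o)$ for every $f\in\Q$. For a trajectory with pairs $x_h$, outcomes $o_h$ and total reward $R$, the score is
\begin{equation}\label{eq:G2}
G_f=v_f(s_0)-\frac RH-2\gamma\sum_{h<H}e_f(x_h)u_f(x_h,o_h)=\langle g,\psi_f(c)\rangle-\frac RH .
\end{equation}
The vector $g$ is read off from the trajectory and the distributions $p_{x_h}$. It satisfies $\|g\|_2\le\|g\|_1\le\Gamma:=1+2\gamma H$.

\begin{algorithm}[h]
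\caption{Regret Minimization with an Offline Oracle (RM-OO)}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE \textbf{inputs:} $\gamma>0$ and $\lambda=2\Gamma\sqrt{\log(2DT)}$.
\FOR{episode $t=1,\dots,T$}
\STATE observe $c_t$
\FOR{$j=1,\dots,T$}
\STATE set $\tilde c_t=c_t$; draw fresh $\tilde c_{t+1},\dots,\tilde c_T\sim\D$ and $\xi_t,\dots,\xi_T\sim\mathcal N(0,I_D)$
\STATE use the oracle to find $f^{(j)}\in\arg\max_f\big\{\sum_{i<t}\langle g_i,\psi_f(c_i)\rangle+\lambda\sum_{i\ge t}\langle\xi_i,\psi_f(\tilde c_i)\rangle\big\}$
\ENDFOR
\STATE let $\nu$ be the empirical distribution of $f^{(1)},\dots,f^{(T)}$, and compute $U$ by~\eqref{eq:U2}
\STATE play $\pi_t(s)\in\arg\max_aU(s,a)$ and record the vector $g_t$ of~\eqref{eq:G2}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Analysis outline.}
The $\nu$-average of the scores is at most $|X|/(4\gamma)$ on every trajectory. The expected score of $f_\star$ is the episode's regret divided by $H$. A Gaussian smoothing argument compares the two. Appendix~\ref{app:oracle} proves the resulting bound.

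\begin{theorem}[regret bound]\label{thm:oracle}
For $\gamma=(|S||A|/H)^{1/2}\big(T/(D\log(2|\Q|))\big)^{1/4}$,
\[
\E[\Reg_T(\text{RM-OO})]\le\widetilde O\Big(H^{3/2}|S|^{5/4}|A|^{3/4}\,T^{3/4}\log^{1/4}(2|\Q|)\Big).
\]
The algorithm makes $T^2$ oracle calls, and its remaining work is polynomial in $T$, $|S|$ and $|A|$.
\end{theorem}

\section{Lower Bounds}\label{sec:lb}

\citet{lm23} prove a lower bound for product classes of reward functions. For general classes, the next theorem shows that Theorem~\ref{thm:main} is tight.

\begin{theorem}[lower bound]\label{thm:lb}
Let $|A|\ge2$, $|S|\ge4H$, $H\ge4\log_2|S|$, $N\ge\max\{2^{49},(|S||A|)^4\}$ and $T\ge|S||A|\log N$. There is a family of at most $N$ CMDPs, with a common reward function and a common i.i.d.\ context distribution, such that every algorithm has expected regret $\Omega(H\sqrt{|S||A|T\log N})$ on some member. The implied constant is absolute.
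\end{theorem}

The algorithm may know the family, and hence a realizable class $\Q$ of size at most $N$.

\smallskip\noindent\emph{Proof idea.}
We embed a contextual bandit with $\Theta(|S||A|)$ arms and rewards of order $H$, using a tree and waiting states as in \citet{domingues}. Applying the bandit bound of \citet{agarwal12} would lose a factor $\sqrt{\log(|S||A|)}$. We avoid this with a truncated second moment argument (Appendix~\ref{app:lb}). The analogous gap for non-stochastic bandits with expert advice was closed by \citet{chase}.

\smallskip
An expert supplies both a policy and state values. Neither can be dropped.

\begin{proposition}[weaker forms of realizability]\label{prop:weak}
The following hold with two actions and i.i.d.\ contexts.
\begin{enumerate}
\item There is a class of $2^H$ policies such that every algorithm has expected regret at least $\frac14\min\{T,2^{H-1}\}$ on some CMDP that has at most two states per layer and an optimal policy in the class.
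\item Every algorithm has expected regret at least $T/4$ on some CMDP with $H=1$ and $V^\star_c(s_0)=1$ for all $c$.
\end{enumerate}
\end{proposition}

\section{Extension: Misspecified and Infinite Classes}\label{sec:ext}

Soundness is an inequality, so an inaccurate expert becomes sound if it promises a little less. Let $\zeta=\min_{f\in\Q}\sup_{c,s,a}|f(c,s,a)-Q^\star_c(s,a)|$.

\begin{corollary}[misspecification]\label{cor:mis}
Without knowing $\zeta$, the learner can guarantee with probability at least $1-\delta$ that
\[
\Reg_T\le12H\sqrt{|S||A|T\log\big((T+1)|\Q|/\delta\big)}+3H\zeta T+2H .
\]
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:main} with one expert for each $f\in\Q$ and $\beta\in\{0,1/T,\dots,1\}$. Its policy is $\pi_f$, and at $s\in S_h$ it promises $V_{f,\beta}(s)=\max\{0,V_f(s)-2\beta(H-h)\}$.

The claim is trivial if $\zeta>1$. Otherwise take $f$ attaining $\zeta$ and a grid point $\beta\in[\zeta,\zeta+1/T]$. For $x=(s,\pi_f(s))$ we have $V_f(s)\le Q^\star(x)+\zeta\le r(x)+PV_f(x)+2\zeta$. Subtracting $2\beta(H-h)$ gives $V_f(s)-2\beta(H-h)\le r(x)+PV_{f,\beta}(x)$. The right side is nonnegative, so the expert $(f,\beta)$ is sound. Finally, $V_{f,\beta}(s_0)\ge V^\star(s_0)-\zeta-2H(\zeta+1/T)$, and Theorem~\ref{thm:main} applies.
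\end{proof}

An infinite class can thus be replaced by a $1/T$-net in the supremum norm. For example, suppose $Q^\star_c(s,a)=\langle\theta,\phi(c,s,a)\rangle$ for known features in the unit ball of $\R^d$ and $\|\theta\|_2\le B$. A net of size $(1+2BT)^d$ gives regret $\widetilde O(H\sqrt{d|S||A|T})$, with no assumption on the dynamics.

\section{Discussion}\label{sec:disc}

\noindent\textbf{What the technique uses.}
Steps 1 and 2 hold on every trajectory. The environment enters only in Step 3, through the sign of one conditional expectation for one expert. This is why the contexts can be adversarial and no coverage condition appears.

\medskip\noindent\textbf{Tightness of our bounds.}
In the range of Theorem~\ref{thm:lb}, the minimax expected regret is $\Theta(H\sqrt{|S||A|T\log N})$. The rate is the same for $N$ models, for $N$ action-value functions, and for $N$ pairs of a policy and a state-value function. It is also the same for stochastic and adversarial contexts. The remaining gap is computational. We do not know whether an offline oracle over $\Q$ suffices for $\sqrt T$ regret in polynomial time, or how weak that oracle can be.

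\appendix

\section{Arbitrary Context-Dependent Dynamics}\label{app:main}

\subsection{Step 1: The Value of the Plan}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Fix $x=(s,a)\in X$. In~\eqref{eq:U}, the minimum over $s'$ equals the minimum over distributions on the next layer. The objective is then affine in each of its two arguments, and both domains are compact and convex. By the minimax theorem there is a distribution $\widehat P(\cdot|x)$ such that
\begin{equation}\label{eq:dual}
U(s,a)-\widehat PU(x)\ \ge\ \sum_f\nu_fw_fe_f(x)-18\eta b\qquad\text{for all }(w,b)\in\W(x),
\end{equation}
where $e_f(x)=v_f(s)-\widehat Pv_f(x)\in[-1,1]$.

Run $\pi_f$ from $s_0$ under the dynamics $\widehat P$. Halt, before acting, at the first state $s_{\rm end}$ that equals $s_H$ or has $U(s_{\rm end})=1$. Let $q_f(x)$ be the probability that the pair $x$ is played in this run, and let $\bar q=\sum_f\nu_fq_f$. For every $\varphi:S\to\R$, telescoping gives
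\[
\sum_{x=(s,a)}q_f(x)\big(\varphi(s)-\widehat P\varphi(x)\big)=\varphi(s_0)-\E[\varphi(s_{\rm end})].
\]
The function $\varphi=U-v_f$ is nonnegative at $s_{\rm end}$. Applying the identity to it and averaging over $f\sim\nu$,
\begin{equation}\label{eq:tele}
U(s_0)-\sum_f\nu_fv_f(s_0)\ \ge\sum_{x=(s,a)}\Big[\bar q(x)\big(U(s)-\widehat PU(x)\big)-\sum_f\nu_fq_f(x)e_f(x)\Big].
\end{equation}

A term with $\bar q(x)=0$ vanishes. If $\bar q(x)>0$, then $U(s)<1$, and hence $U(s)\ge U(s,a)$. In that case choose
\[
w_f=\frac{q_f(x)}{\bar q(x)+16\eta},\qquad b=\frac1{\bar q(x)+16\eta}.
\]
This pair is in $\W(x)$, because $q_f(x)\le1$, $\sum_f\nu_fq_f(x)=\bar q(x)$, and $q_f(x)=0$ unless $\pi_f(s)=a$. Moreover, $\bar q(x)w_f-q_f(x)=-16\eta w_f$. By~\eqref{eq:dual}, the term of $x$ in~\eqref{eq:tele} is at least
\[
-16\eta\sum_f\nu_fw_fe_f(x)-18\eta\,\bar q(x)\,b\ \ge\ -34\eta .
\]
Summing over $x\in X$ proves the lemma.
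\end{proof}

\subsection{Step 2: The Average Score}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The action $a_h$ is greedy, and $(w_h,b_h)$ attains the maximum in~\eqref{eq:U}. So for whichever state $s_{h+1}$ occurs,
\[
U(s_h)\le U(s_h,a_h)\le\sum_f\nu_fw_{h,f}\big(v_f(s_h)-v_f(s_{h+1})\big)-18\eta b_h+U(s_{h+1}).
\]
Let $B=\sum_{h<\tau}b_h$. Summing over $h<\tau$,
\[
\sum_{h<\tau}\sum_f\nu_fw_{h,f}\big(v_f(s_{h+1})-v_f(s_h)\big)\le U(s_\tau)-U(s_0)-18\eta B .
\]
Since $\sum_f\nu_fw_{h,f}\le1$ and $r_h\ge0$, the reward terms of~\eqref{eq:G} contribute at most zero to $\sum_f\nu_fG_f$. Also $\sum_f\nu_fw_{h,f}^2\le b_h$. Therefore
\[
\sum_f\nu_fG_f\le\Big(\sum_f\nu_fv_f(s_0)-U(s_0)\Big)+\big(U(s_\tau)-16\eta B\big).
\]
The first bracket is at most $34\eta|X|$ by Lemma~\ref{lem:plan}. The second is nonpositive: either $\tau=H$ and $U(s_\tau)=0$, or $16\eta B\ge1\ge U(s_\tau)$.
\end{proof}

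\subsection{Step 3: The Score of a Sound Expert}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
All expectations are conditional on $c_t$ and the earlier episodes. Put $\omega_h=w_{h,f}\mathbb I[h<\tau]$. This is determined by the trajectory up to $s_h$. Let
\[
d_h=r_h/H+v_f(s_{h+1})-v_f(s_h),
\]
and let $m_h$ be the conditional mean of $d_h$ given the trajectory up to $(s_h,a_h)$. If $\omega_h>0$, then $a_h=\pi_f(s_h)$, and soundness gives $m_h\ge0$. Since $r_h/H+v_f(s_{h+1})\in[0,1]$, the martingale difference $d_h-m_h$ has absolute value at most $1$ and conditional variance at most $1/4$.

Define
\[
Y=v_f(s_0)-\frac1H\sum_hr_h,\qquad Z=\sum_h\omega_h(d_h-m_h),\qquad \Sigma=\sum_h\omega_h^2 .
\]
Then $G_f\ge G':=Y+Z+2\eta\Sigma$, and
\[
|Y|\le1,\qquad \E Y=y_t,\qquad \E Z=0,\qquad \E Z^2\le\tfrac14\E\Sigma .
\]
By~\eqref{eq:budget}, $\eta|Z|\le1/8$ and $\eta^2\Sigma\le1/64$. Thus $\eta G'\ge-3/8$, and
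\[
\E[G'^2]\le3\,\E\big[Y^2+Z^2+4\eta^2\Sigma^2\big]\le3+\big(\tfrac34+\tfrac3{16}\big)\E\Sigma\le3+\E\Sigma .
\]
For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Hence
\[
\E\frac1{1+\eta G_f}\le\E\frac1{1+\eta G'}\le1-\eta y_t-2\eta^2\E\Sigma+2\eta^2(3+\E\Sigma)=1-\eta y_t+6\eta^2 ,
\]
which is at most $\exp(-\eta y_t+6\eta^2)$.
\end{proof}

\subsection{Step 4: Deriving the Regret Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eta=1/4$, the stated bound exceeds $HT$ and there is nothing to prove. Assume $\eta<1/4$. By Lemma~\ref{lem:avg}, each episode multiplies the total weight by at most $1+34\eta^2|X|$. The weights are positive, so always
\[
\log W_{T+1}(f)\le\log N+34\eta^2|X|T .
\]
By Lemma~\ref{lem:sound},
\[
M_t=\exp\Big(\eta\sum_{i\le t}y_i-6\eta^2t\Big)\Big/W_{t+1}(f)
\]
is a positive supermartingale with $M_0=1$. Markov's inequality gives $\log M_T\le\log(1/\delta)$ with probability at least $1-\delta$, and Jensen's inequality gives $\E\log M_T\le0$. Since $34|X|+6\le36|S||A|$,
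\[
\sum_{t=1}^Ty_t\le\frac{\log M_T+\log N}{\eta}+36\eta|S||A|T .
\]
Substitute $\eta$ and multiply by $H$. For the last claim take $\Ex=\Q$ and $f=f_\star$.
\end{proof}

\section{Stochastic Contexts and an Offline Oracle}\label{app:oracle}

Here $U$, $e_f$ and $G_f$ are those of Section~\ref{sec:oracle}.

\begin{lemma}[average score]\label{lem:avg2}
On every trajectory of the greedy policy, $\sum_f\nu_fG_f\le|X|/(4\gamma)$.
\end{lemma}

\begin{proof}
First-order optimality of $p_x$ in~\eqref{eq:U2} gives, for every outcome $o=(r,s')$,
\[
\frac rH+U(s')+2\gamma\sum_f\nu_fe_f(x)u_f(x,o)\ \ge\ U(x)+\gamma\sum_f\nu_fe_f(x)^2\ \ge\ U(x).
\]
Summing along the trajectory yields $\sum_f\nu_fG_f\le\sum_f\nu_fv_f(s_0)-U(s_0)$.

Consider the MDP in which $x$ produces an outcome drawn from $p_x$. Let $q_f$ be the occupancy measure of $\pi_f$ in it, and let $\bar q=\sum_f\nu_fq_f$. By telescoping, the expected total reward of $\pi_f$ divided by $H$ is $v_f(s_0)+\sum_xq_f(x)e_f(x)$. Now $U(s_0)$ is the optimal value of this MDP for the reward $r/H+\gamma\sum_f\nu_fe_f(x)^2$. It is therefore at least the $\nu$-average of the values of the policies $\pi_f$ for that reward. Hence
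\[
\sum_f\nu_fv_f(s_0)-U(s_0)\le\sum_x\sum_f\nu_f\big(-q_f(x)e_f(x)-\gamma\bar q(x)e_f(x)^2\big)\le\sum_{x:\bar q(x)>0}\frac{\sum_f\nu_fq_f(x)^2}{4\gamma\bar q(x)}\le\frac{|X|}{4\gamma}.\qedhere
\]
\end{proof}

\begin{lemma}[Gaussian smoothing]\label{lem:gauss}
Let $\phi:\R^D\to\R$ be convex and $\sqrt D$-Lipschitz. Let $\xi\sim\mathcal N(0,I_D)$ and $\mu=\E[\xi\phi(\lambda\xi)]/\lambda$, with $\lambda$ as in Algorithm~\ref{alg:oracle}. Then for all $\|g\|_2\le\Gamma$,
\[
\phi(g)\le\E\phi(\lambda\xi)+\langle g,\mu\rangle+\lambda/T .
\]
\end{lemma}

\begin{proof}
Let $\ell$ be a supporting affine function of $\phi$ at $g$. Then $\chi=\phi-\ell$ satisfies $0\le\chi(z)\le2\sqrt D\|z-g\|_2$. Put $\rho=1+\langle g,\xi\rangle/\lambda$. We have $\E\rho=1$ and $\E[\rho\lambda\xi]=g$, so $\E[\rho\,\ell(\lambda\xi)]=\phi(g)$. With $\rho_-=\max\{0,-\rho\}$,
\[
\E\phi(\lambda\xi)+\langle g,\mu\rangle-\phi(g)=\E[\rho\chi(\lambda\xi)]\ge-\sqrt{\E\rho_-^2\cdot\E\chi(\lambda\xi)^2}.
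\]
Let $\kappa=\lambda/\Gamma\ge1$, and let $Z$ be a standard normal variable. Then $\E\rho_-^2\le\E(Z-\kappa)_+^2\le\frac12e^{-\kappa^2/2}$. Also $\E\chi(\lambda\xi)^2\le4D(\lambda^2D+\Gamma^2)\le8D^2\lambda^2$. The right side above is thus at least $-2D\lambda e^{-\kappa^2/4}=-\lambda/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $L_t(f)=\sum_{i\le t}\langle g_i,\psi_f(c_i)\rangle$. Let $\widetilde\E$ denote expectation over fresh contexts $\tilde c_i$ and Gaussian vectors $\xi_i$. Define
\begin{align*}
\Psi_t&=\widetilde\E\max_f\Big\{L_t(f)+\lambda\sum_{i>t}\langle\xi_i,\psi_f(\tilde c_i)\rangle\Big\},\\
\phi_t(z)&=\widetilde\E\max_f\Big\{L_{t-1}(f)+\langle z,\psi_f(c_t)\rangle+\lambda\sum_{i>t}\langle\xi_i,\psi_f(\tilde c_i)\rangle\Big\}.
\end{align*}
The function $\phi_t$ is convex and $\sqrt D$-Lipschitz, and $\phi_t(g_t)=\Psi_t$. Since $c_t\sim\D$ is independent of the past, the mean of $\phi_t(\lambda\xi)$ over $\xi$ and $c_t$ is $\Psi_{t-1}$.

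For almost every $z$, the gradient of the maximum inside $\phi_t$ is $\psi_f(c_t)$ for any maximizer $f$. Gaussian integration by parts therefore shows that, given $c_t$ and the past, the $T$ independent vectors $\psi_{f^{(j)}}(c_t)$ have mean $\mu_t=\E_\xi[\xi\phi_t(\lambda\xi)]/\lambda$. Their average $\hat\mu_t$ satisfies $\E\|\hat\mu_t-\mu_t\|_2\le\sqrt{D/T}$.

Let $R_t$ be the total reward of episode $t$. Lemma~\ref{lem:avg2} says that $\langle g_t,\hat\mu_t\rangle\le R_t/H+|X|/(4\gamma)$. Lemma~\ref{lem:gauss} holds for all $g$ at once, so it applies to $g_t$ and gives
\[
\E\Psi_t\le\E\Psi_{t-1}+\frac{\E R_t}{H}+\frac{|X|}{4\gamma}+\Gamma\sqrt{D/T}+\frac\lambda T .
\]
We have $\Psi_T\ge L_T(f_\star)$. The bound on the expected maximum of Gaussian variables gives $\Psi_0\le\lambda\sqrt{2DT\log|\Q|}$. By the Bellman equations, $u_{f_\star}(x_h,o_h)$ has conditional mean zero. Hence~\eqref{eq:G2} gives $\E[L_T(f_\star)-\sum_tR_t/H]=\E[\Reg_T]/H$. Summing over $t$,
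\[
\frac{\E[\Reg_T]}{H}\le\lambda\big(\sqrt{2DT\log|\Q|}+1\big)+\Gamma\sqrt{DT}+\frac{|X|T}{4\gamma}.
\]
If $\gamma\ge1$, then $\Gamma\le3\gamma H$, and our choice of $\gamma$ makes the right side $\widetilde O(|S||A|T/\gamma)$. If $\gamma<1$, the left side is at most $T\le|S||A|T/\gamma$. Substituting $\gamma$ and $D\le4|S|^3|A|$ proves the theorem.
\end{proof}

\section{Lower Bounds}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\textbf{The states.}
Let $m=2^\ell$ be the largest power of two with $(m+2)H\le|S|$, and let $n=\lfloor H/4\rfloor$. The hypotheses give $m\ge\max\{2,|S|/(4H)\}$, $\ell\le H/4$ and $n\ge\max\{2,H/8\}$.

Layers $0,\dots,\ell$ form a deterministic binary tree in which the actions select one of $m$ leaves. Each leaf is the first state of a chain of $n$ waiting states, one per layer. In a waiting state, the first action moves along the chain. Each of the other $|A|-1$ actions is an \emph{arm}, and leads at random to a good or a bad state. At the end of a chain the first action leads to the bad state.

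The good and bad states persist through layer $H-1$. The good state pays $1$ in each layer $h\ge\lfloor H/2\rfloor$, and all other rewards are $0$. Since $\ell+n\le\lfloor H/2\rfloor$, reaching the good state always yields total reward $\lceil H/2\rceil$. We have used at most $(m+2)H$ states, and we pad with unreachable ones. There are $mn(|A|-1)\ge|S||A|/64$ arms. Form two disjoint groups of $k=\lfloor mn(|A|-1)/2\rfloor\ge2$ arms, each indexed by $\{1,\dots,k\}$.

\smallskip\noindent\textbf{The family.}
Let $L=\lfloor N/2\rfloor$, so that $L\ge\max\{2^{48},k^4\}$. The context $c=(c(1),\dots,c(L))$ is uniform on $\{1,\dots,k\}^L$. Put
\[
g_l(c,a)=\mathbb I[c(l)=a]-\frac1k,\qquad \Delta=\sqrt{\frac{k\log L}{128T}}\le\frac12 .
\]
In model $(j,l)\in\{1,2\}\times\{1,\dots,L\}$, arm $a$ of group $j$ leads to the good state with probability $\frac12+\Delta g_l(c,a)$. Every other arm does so with probability $\frac12$. Let $\Prob_{j,l}$ be the law of the interaction in this model, and let $\Prob_0$ be the law when all these probabilities are $\frac12$.

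Fix a group $j$ whose expected number of plays under $\Prob_0$ is at most $T/2$, and let $\bar\Prob=\frac1L\sum_l\Prob_{j,l}$. We show below that
\begin{equation}\label{eq:tv}
\mathrm{TV}(\bar\Prob,\Prob_0)\le1/4 .
\end{equation}
Under $\bar\Prob$, the expected number of episodes that play no arm of group $j$ is then at least $T/4$. Each costs at least $\frac H2\Delta(1-\frac1k)\ge H\Delta/4$. Some model thus has expected regret at least $H\Delta T/16=\Omega(H\sqrt{|S||A|T\log N})$.

\smallskip\noindent\textbf{Proof of~\eqref{eq:tv}.}
All expectations are now under $\Prob_0$. If episode $t$ plays arm $a_t$ of group $j$, let $g_{t,l}=g_l(c_t,a_t)$, and let $\sigma_t=\pm1$ indicate a good or bad result. Otherwise let $g_{t,l}=0$, and let $\sigma_t$ be an independent uniform sign. The likelihood ratio of $\Prob_{j,l}$ to $\Prob_0$ is the nonnegative martingale
\[
\Lambda_l(t)=\prod_{i\le t}(1+2\Delta\sigma_ig_{i,l}).
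\]
For coefficients $z_l$ determined before $c_t$ is drawn, independence of the coordinates of $c_t$ gives, conditionally on the past,
\begin{equation}\label{eq:orth}
\E\Big(\sum_lz_lg_{t,l}\Big)^2\le\sum_{a=1}^k\E\Big(\sum_lz_lg_l(c_t,a)\Big)^2\le\sum_lz_l^2 .
\end{equation}

Let $\tilde\Lambda_l$ be $\Lambda_l$ stopped when it first exceeds $\theta=L^{1/8}$. Its increment at time $t$ is $2\Delta\sigma_t\alpha_lg_{t,l}$, where $\alpha_l\in[0,\theta]$ equals $\Lambda_l(t-1)$ before stopping and $0$ afterwards. The average $\tilde\Lambda=\frac1L\sum_l\tilde\Lambda_l(T)$ has mean one. By~\eqref{eq:orth} and $k\le L^{1/4}$,
\[
\mathrm{Var}(\tilde\Lambda)\le\frac{4\Delta^2T\theta^2}{L}\le\frac{\log L}{32\sqrt L}\le\frac1{256}.
\]

Next let $J_t=\sum_l\tilde\Lambda_l(t)^2$. Use $g_{t,l}^2\le g_{t,l}+2/k$, then~\eqref{eq:orth} with $z_l=\alpha_l^2$, and then $\theta^2\sqrt L\le L/k$. Conditionally on the past, this gives
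\[
\E[J_t-J_{t-1}]=4\Delta^2\,\E\sum_l\alpha_l^2g_{t,l}^2\le4\Delta^2\Big(\theta^2\sqrt L+\frac{2J_{t-1}}k\Big)\le\frac{8\Delta^2}{k}\Big(J_{t-1}+\frac L2\Big).
\]
Since $J_0=L$, it follows that $\E J_T\le\frac32Le^{8\Delta^2T/k}=\frac32L^{17/16}$.

For each $l$ we have $\Lambda_l(T)\ge\tilde\Lambda_l(T)-\tilde\Lambda_l(T)^2/\theta$. Indeed, the two processes agree if no stopping occurred, and otherwise the right side is negative. Therefore
\[
\mathrm{TV}(\bar\Prob,\Prob_0)=\E\Big(1-\frac1L\sum_l\Lambda_l(T)\Big)_+\le\sqrt{\mathrm{Var}(\tilde\Lambda)}+\frac{\E J_T}{L\theta}\le\frac1{16}+\frac32L^{-1/16}\le\frac14 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Draw the contexts uniformly from a set of size $2T^2$. They are all distinct with probability at least $3/4$. Regret is nonnegative, so it suffices to prove each bound with $\frac12$ in place of $\frac14$, conditionally on this event and on average over a random CMDP.

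For the first claim we use the standard combination lock, with state labels that depend on the context. Draw a uniform key $\theta\in\{0,1\}^H$. For each context and each layer $1\le h\le H-1$, independently mark a uniformly random one of the two states as alive. The start state is alive. Playing $\theta_h$ in the alive state of layer $h$ leads to the alive state of the next layer, or pays $1$ if $h=H-1$. Every other move before the last step leads to the state that is not alive, and all other rewards are $0$.

The class of the $2^H$ fixed action sequences contains an optimal policy, whose value is $1$. For distinct contexts, the observed states are independent uniform labels, whatever the key and the actions are. Until its first reward, the learner thus learns only that its earlier action sequences differ from $\theta$. The probability of a reward by episode $t$ is at most $t2^{-H}$. Each episode $t\le2^{H-1}$ therefore has expected regret at least $\frac12$.

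For the second claim, independently for each context let a uniformly random one of the two actions pay $1$ and the other pay $0$. Every new context has expected regret $\frac12$.
\end{proof}

\end{document}
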